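\documentclass[aip,cha,10pt,twocolumn]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Dynamic stability of lossy power grids: An elementary proof of the hermitian criterion for small losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\"ottcher, Witthaut and Rydin Gorj\~ao found that, to leading order in the Ohmic losses, the hermitian part of a reduced Jacobian decides the linear stability of the third-order model for synchronous machines.
This article gives a short proof that needs neither a Lyapunov function nor a perturbation series.
Stability follows from two scalar products, and instability from a sign change and the continuity of polynomial roots.
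For small losses, the criterion holds outside an explicit margin of first order in the losses.
Near a lossless equilibrium the margin is of second order, provided that the phase angles are weighted by the damping constants and the two leading nontrivial eigenvalues of the reduced Jacobian do not both vanish.
Two examples show that neither proviso can be dropped.
\end{abstract}

\maketitle

\begin{quotation}
In a power grid without losses, the stability of synchronous operation can be read off from one symmetric matrix.
Resistive lines destroy the symmetry, but for small losses the symmetric part of the matrix remains a good guide.
This article explains why by an elementary argument that treats lossless and lossy grids together.
It also bounds the distance to the stability boundary within which the symmetric part can mislead.
\end{quotation}

\section{Introduction}

The third-order model couples the rotor angles of synchronous machines to their transient voltages~\cite{Machowski}.
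For lossless grids, Sharafutdinov \textit{et al.}~\cite{Shara} characterised its stable equilibria by the definiteness of a reduced Jacobian $\Xi$.
B\"ottcher \textit{et al.}~\cite{BWR} extended the result to resistive lines.
Their main result, Lemma~5 of Ref.~\cite{BWR}, concerns the hermitian part $\Xi_H$ with the global phase shift removed.
To leading order in the losses, an equilibrium is stable if $\Xi_H$ is negative definite and unstable if $\Xi_H$ is not negative semi-definite.
Definiteness is then split into conditions on the angles and the voltages.
The derivation combines a Lyapunov function for the lossless case, an estimate of a complex square root, and a perturbation series for a $3N$-dimensional generalised eigenvalue problem.

We know of no other proof of the lossy statement.
Ba\v{c}i\'c \textit{et al.}~\cite{Bacic} prove a lossless criterion for a wide class of devices by a homotopy argument.
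Sufficient conditions for lossy grids with fixed voltages are given in Refs.~\cite{Gholami,Groell}.
Ishizaki \textit{et al.}~\cite{Ishizaki} locate static bifurcations of lossy grids through the linear coefficient of a characteristic polynomial, and observe that their position depends on the damping constants.

This article proves the criterion directly from the eigenvalue equation.
The only property of the network that enters is its invariance under a global phase shift, and the lossless case needs no separate treatment.
Reference~\cite{BWR} does not quantify the words `to leading order' in its Lemma~5, so we settle both natural readings.
In the first, a given margin of definiteness or indefiniteness decides stability once the losses are small enough.
This holds for every grid, with explicit bounds (Theorem~\ref{thm}.I).
In the second, the criterion errs only at second order in the losses.
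This is false in general.
It is true near a lossless equilibrium whose two leading nontrivial eigenvalues do not both vanish, if the damping constants are equal or are used as weights (Theorem~\ref{thm}.II).

The individual tools are classical.
Multiplying by the velocity and by the displacement is the usual energy method for damped oscillators.
Stability bounds quadratic in the anti-hermitian part go back to Metelitsyn and Frik (see Ref.~\cite{Kliem}), and Lemma~3 of Ref.~\cite{BWR} is of this type.
The continuity argument is in the spirit of Bauer and Fike~\cite{BauerFike} and of Ref.~\cite{Bacic}, and oscillating modes are controlled through an imaginary part as in Ref.~\cite{Shara}.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:lin} its linearisation.
Section~\ref{sec:main} proves the criterion, and Section~\ref{sec:schur} its decomposition into angles and voltages.
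Section~\ref{sec:ex} tests the sharpness of the results on small systems, and Section~\ref{sec:end} concludes.

\section{The third-order model}\label{sec:model}

Consider $N\ge2$ machines with rotor angles $\delta_j$, frequencies $\omega_j=\dot\delta_j$ and transient voltages $E_j$, which obey~\cite{Machowski,BWR}
\begin{equation}\label{eq:model}
\begin{aligned}
M_j\dot\omega_j&=P^m_j-D_j\omega_j-P^{\rm el}_j,\\
T_j\dot E_j&=E^f_j-E_j+X_jI_j .
\end{aligned}
\end{equation}
With $\theta_{j\ell}=\delta_\ell-\delta_j$, the electrical powers and currents are
\begin{equation}\label{eq:flows}
\begin{aligned}
P^{\rm el}_j&=\sum_\ell E_jE_\ell\,(G_{j\ell}\cos\theta_{j\ell}-B_{j\ell}\sin\theta_{j\ell}),\\
I_j&=\sum_\ell E_\ell\,(B_{j\ell}\cos\theta_{j\ell}+G_{j\ell}\sin\theta_{j\ell}).
\end{aligned}
\end{equation}
The susceptance and conductance matrices $B$ and $G$ are real and symmetric, and the grid is lossless if $G=0$.
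The inertias $M_j$, damping constants $D_j$, relaxation times $T_j$ and differences $X_j$ between static and transient reactance are positive.
They are collected in diagonal matrices $M,D,T,X$.
The inputs $P^m_j$ and $E^f_j$ are constant.

\section{Equilibria and linear stability analysis}\label{sec:lin}

\subsection{The reduced Jacobian}

At an equilibrium, all frequencies, voltages and angle differences are constant.
Small deviations $u=(\xi,\epsilon)$ of the angles and voltages satisfy
\begin{equation}\label{eq:lin}
\diag(M,0)\,\ddot u+\Phi\dot u=\Xi u,\quad \Phi=\diag(D,X^{-1}T).
\end{equation}
The reduced Jacobian $\Xi$ is the derivative of $(-P^{\rm el},I-X^{-1}E)$ with respect to $(\delta,E)$ at the equilibrium.
Since only angle differences occur in~\eqref{eq:flows}, it annihilates the global phase shift $(\one,0)$, where $\one$ is the vector of ones.

For a real square matrix $Z$ we write $Z_H=(Z+Z^\top)/2$ and $Z_A=(Z-Z^\top)/2$.
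Differentiating~\eqref{eq:flows} shows that $\Xi_A$ is linear in $G$ and that
\begin{equation}\label{eq:XiH}
\Xi_H=\begin{pmatrix}-L&W^\top\\ W&-Y\end{pmatrix}.
\end{equation}
Here $Y=X^{-1}-H$ with $H_{j\ell}=B_{j\ell}\cos\theta_{j\ell}$, and for $j\ne\ell$
\begin{align*}
L_{j\ell}&=-E_jE_\ell B_{j\ell}\cos\theta_{j\ell},\\
L_{jj}&=\sum\nolimits_{k\ne j}E_jE_k(B_{jk}\cos\theta_{jk}+G_{jk}\sin\theta_{jk}),\\
W_{j\ell}&=-E_\ell B_{j\ell}\sin\theta_{j\ell},\\
W_{jj}&=\sum\nolimits_{k}E_k(B_{jk}\sin\theta_{jk}-G_{jk}\cos\theta_{jk}).
\end{align*}
As observed in Ref.~\cite{BWR}, the conductances enter only the diagonals of $L$ and $W$, which are written there as $\boldsymbol\Lambda+\boldsymbol\Gamma^d$ and $\boldsymbol A+\boldsymbol N$.
Some conductance terms printed there differ from ours in sign and in the treatment of $G_{jj}$.
The proofs below do not use the entries and apply to either version.

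\subsection{The eigenvalue problem}

Rescale~\eqref{eq:lin} by $x=\Phi^{1/2}u$ and put
\[
S=-\Phi^{-1/2}\,\Xi\,\Phi^{-1/2},\qquad \Theta=\diag(D^{-1}M,0).
\]
Then $\Theta\ddot x+\dot x+Sx=0$.
The $3N$ eigenvalues of the Jacobian of~\eqref{eq:model}, with multiplicity, are thus the roots of
\[
p(\mu)=\det(\mu^2\Theta+\mu+S),
\]
where scalars stand for multiples of the identity.
The leading term of $p$ is $\det(D^{-1}M)\mu^{3N}$.
The equilibrium is \emph{stable} if $0$ is a simple root and all other roots have negative real part.
It is \emph{unstable} if some root has positive real part.

All norms are Euclidean or spectral.
Losses and inertia are measured by
\[
\kappa=\|S_A\|=\mathcal O(\|G\|),\qquad \tau=\|\Theta\|=\max_j M_j/D_j .
\]
The criterion of Ref.~\cite{BWR} refers to the subspace $\mathcal D_\perp=\{(\xi,\epsilon):\one^\top\xi=0\}$, on which we define the margin
\[
\rho=\min_{0\ne u\in\mathcal D_\perp}\frac{-u^\top\Xi_Hu}{u^\top\Phi u}.
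\]
On $\mathcal D_\perp$, the matrix $\Xi_H$ is negative definite exactly if $\rho>0$, and fails to be negative semi-definite exactly if $\rho<0$.

Let $e$ be the unit vector along $\Phi^{1/2}(\one,0)$ and $\Pi=1-ee^\top$ the projector onto $e^\perp$.
The phase symmetry and its transpose read
\begin{equation}\label{eq:sym}
Se=0,\qquad e^\top S_H=e^\top S_A .
\end{equation}
Let $S_\perp$ be the restriction of $\Pi S$ to $e^\perp$, and let $\sigma_1\le\sigma_2\le\cdots$ be the eigenvalues of its hermitian part.
Thus $\sigma_1$ is defined like $\rho$, but with the weighted constraint $\one^\top D\xi=0$.
In particular, $\sigma_1=\rho$ if all $D_j$ are equal.

In an orthonormal basis starting with $e$, the first column of $\mu^2\Theta+\mu+S$ represents the vector $\mu(e+\mu\Theta e)$.
Dividing it by $\mu$ and letting $\mu\to0$ gives (cf.\ Ref.~\cite{Ishizaki})
\begin{equation}\label{eq:slope}
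p(0)=0,\qquad p'(0)=\det S_\perp .
\end{equation}
Finally, note that a real matrix $Z$ with $z^\top Zz\ge c\|z\|^2$ for some $c>0$ and all real $z$ satisfies
\begin{equation}\label{eq:pos}
\det Z>0,\qquad \|Z^{-1}\|\le1/c .
\end{equation}
Indeed, its real eigenvalues are positive, the others come in conjugate pairs, and $\|Zz\|\ge c\|z\|$.

\section{Analytic stability results}\label{sec:main}

\subsection{Stability}

The idea is that a mode which does not decay must be driven by the losses.
Its velocity is then of order $\kappa$, which forces its stiffness to be of order $\kappa^2$.

\begin{lemma}\label{lem:stable}
If $\sigma_1>4\tau\kappa^2$, the equilibrium is stable.
\end{lemma}

\begin{proof}
The root $0$ is simple by~\eqref{eq:slope} and~\eqref{eq:pos}.
Suppose that $(\mu^2\Theta+\mu+S)x=0$ with $x\ne0$, $\mu\ne0$ and $\Re\mu\ge0$.
Put $v=\mu x$ and $y=\Pi x$, so that $\Pi v=\mu y$.
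By~\eqref{eq:sym} we have $Sx=Sy$ and $(1-\Pi)S_H=(1-\Pi)S_A$, and therefore
\[
\mu\Theta v+v+\Pi S_Hy+(2-\Pi)S_Ay=0 .
\]
Multiply by $v^\dagger$ and by $y^\dagger$, and take real parts:
\begin{align*}
\|v\|^2+(\Re\mu)\,(v^\dagger\Theta v+y^\dagger S_Hy)&\le2\kappa\|v\|\,\|y\|,\\
y^\dagger S_Hy+(\Re\mu)\,\|y\|^2&\le\tau\|\mu y\|\,\|v\| .
\end{align*}
All terms on the left are non-negative.
The first line gives $0<\|v\|\le2\kappa\|y\|$.
As $\|\mu y\|\le\|v\|$, the second gives $\sigma_1\|y\|^2\le\tau\|v\|^2\le4\tau\kappa^2\|y\|^2$, a contradiction.
\end{proof}

\subsection{Instability}

If $S_A$ is omitted, a negative direction of $S_H$ produces a positive root.
One only has to keep this root in the right half-plane as $S_A$ is switched on.

\begin{lemma}\label{lem:unstable}
If $\kappa\le1/(81N^2\tau)$ and $S_H$ has an eigenvalue $\lambda<-9N\kappa$, the equilibrium is unstable.
\end{lemma}

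\begin{proof}
Let $h=\min\{|\lambda|/(9N),\,1/(81N^2\tau)\}$, so that $h>0$ and $h\ge\kappa$.
One of the $2N+1$ numbers $0,4h,\ldots,8Nh$ has distance at least $2h$ from all $2N$ eigenvalues of $-S_H$.
Call it $s$, and note that $\tau(s^2+h^2)<h$.
For $0\le t\le1$ put
\[
Q_t(\mu)=\mu^2\Theta+\mu+S_H+tS_A .
\]
For real $\mu$ the matrix $Q_0(\mu)$ is symmetric.
Its lowest eigenvalue is at most $\tau s^2+s+\lambda<0$ at $\mu=s$ and is positive for large $\mu$.
Hence $\det Q_0$ has a root $\mu>s$.

The roots of $\det Q_t$ move continuously with $t$, because the leading term is fixed.
So it suffices to exclude roots with $\Re\mu=s$.
For such a root let $Q_t(\mu)x=0$ with $\|x\|=1$.
The imaginary part of $x^\dagger Q_t(\mu)x=0$ gives $(1+2s\,x^\dagger\Theta x)\,|\Im\mu|\le\kappa$, whence $|\mu|^2\le s^2+h^2$.
But then
\[
2h\le\|(\mu+S_H)x\|\le\tau|\mu|^2+\kappa<2h. \qedhere
\]
\end{proof}

These two lemmata are all that the first reading of the criterion requires.
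For the second, we add a test that applies to losses of any size.

\begin{lemma}\label{lem:det}
If $\sigma_1\sigma_2<-\kappa^2$, the equilibrium is unstable.
\end{lemma}

\begin{proof}
Here $\sigma_1<0<\sigma_2$.
In an orthonormal eigenbasis of its hermitian part,
\[
S_\perp=\begin{pmatrix}\sigma_1&b^\top\\-b&Z\end{pmatrix},
\]
with $\|b\|\le\kappa$ and $z^\top Zz\ge\sigma_2\|z\|^2$.
By~\eqref{eq:slope} and~\eqref{eq:pos},
\[
\frac{p'(0)}{\det Z}=\sigma_1+b^\top Z^{-1}b\le\sigma_1+\frac{\kappa^2}{\sigma_2}<0 .
\]
So $p(\mu)$ is negative for small $\mu>0$.
It is positive for large $\mu$ and thus has a positive root.
\end{proof}

\subsection{The criterion to leading order}

\begin{theorem}\label{thm}\leavevmode
\begin{itemize}
\item[I.] An equilibrium is stable if $\rho>\kappa+4\tau\kappa^2$.
It is unstable if $\rho<-9N\kappa$ and $\kappa\le1/(81N^2\tau)$.
\item[II.] Fix a lossless equilibrium at which $\sigma_1$ and $\sigma_2$ do not both vanish.
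There is a constant $C$ such that every equilibrium with sufficiently close state and parameters, lossy or not, is stable if $\sigma_1>C\kappa^2$ and unstable if $\sigma_1<-C\kappa^2$.
For equal damping constants, $\sigma_1$ can be replaced by $\rho$.
\end{itemize}
\end{theorem}

\begin{proof}
I. Take a unit vector $y\perp e$ with $y^\top Sy=\sigma_1$, and shift its phases so that $x=y+ce$ lies in $\Phi^{1/2}\mathcal D_\perp$.
By~\eqref{eq:sym},
\begin{align*}
\rho\,(1+c^2)\le x^\top Sx&=\sigma_1+2c\,e^\top S_Ay\\
&\le\sigma_1+\kappa\,(1+c^2).
\end{align*}
Thus $\rho>\kappa+4\tau\kappa^2$ implies $\sigma_1>4\tau\kappa^2$, and Lemma~\ref{lem:stable} applies.
The second claim follows from Lemma~\ref{lem:unstable}, since the lowest eigenvalue of $S_H$ is at most $\rho$.

II. Stability follows from Lemma~\ref{lem:stable} once $C\ge4\tau$ in a neighbourhood.
If $\sigma_1<0$ at the lossless equilibrium, it is unstable by Lemma~\ref{lem:unstable}, and so are all nearby equilibria by continuity of the roots.
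Otherwise $\sigma_2>0$ there.
We then also take $C\ge1/\sigma_2$ in a neighbourhood and apply Lemma~\ref{lem:det}.
\end{proof}

For $G=0$ one has $\kappa=0$, and part~I is the exact lossless criterion, Lemma~1 of Ref.~\cite{BWR}.

The proof did not need Lemma~4 of Ref.~\cite{BWR}, according to which $\Xi_A$ shifts eigenvalues only at second order.
For simple roots of $\det Q_0$, this statement also needs no calculation.
Such a root depends analytically on $S_A$, and transposition shows that $p$ is unchanged under $S_A\mapsto-S_A$.

\section{Angle and voltage criteria}\label{sec:schur}

It remains to split the definiteness of $\Xi_H$ into angle and voltage conditions.
As in Refs.~\cite{Shara,BWR}, this is done with Schur complements.
Let $U\subset\mathbb R^N$ be a subspace of angle deviations.
The choice $U=\one^\perp$ gives the sign of $\rho$, and $U=(D\one)^\perp$ that of $\sigma_1$.
Write $L_U^+=(\Pi_UL\Pi_U)^+$, where $\Pi_U$ is the orthogonal projector onto $U$ and $\cdot^+$ is the Moore--Penrose pseudoinverse.

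\begin{lemma}\label{lem:schur}
Each of the following is equivalent to $\Xi_H$ being negative definite on $U\times\mathbb R^N$.
\begin{itemize}
\item[I.] (a) $L$ is positive definite on $U$, and (b) $Y-WL_U^+W^\top$ is positive definite.
\item[II.] (a) $Y$ is positive definite, and (b) $L-W^\top Y^+W$ is positive definite on $U$.
\end{itemize}
If one of these four matrices is not positive semi-definite on its domain, then $\Xi_H$ is not negative semi-definite on $U\times\mathbb R^N$.
\end{lemma}

\begin{proof}
The quadratic form of $-\Xi_H$ is
\[
q(\xi,\epsilon)=\xi^\top L\xi-2\epsilon^\top W\xi+\epsilon^\top Y\epsilon,\qquad\xi\in U .
\]
Put $\xi_*=L_U^+W^\top\epsilon\in U$ and $\epsilon_*=Y^+W\xi$.
Since $Z^+ZZ^+=Z^+$ for every $Z$, the four matrices have the forms $q(\xi,0)$, $q(\xi_*,\epsilon)$, $q(0,\epsilon)$ and $q(\xi,\epsilon_*)$.
This proves necessity and the last claim.
Under I(a) or II(a), respectively, completing the square gives
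\begin{align*}
q(\xi,\epsilon)&=q(\xi-\xi_*,0)+q(\xi_*,\epsilon),\\
q(\xi,\epsilon)&=q(0,\epsilon-\epsilon_*)+q(\xi,\epsilon_*),
\end{align*}
which proves sufficiency.
\end{proof}

Theorem~\ref{thm} and Lemma~\ref{lem:schur} with $U=\one^\perp$ together give Lemma~5 of Ref.~\cite{BWR} and its lossless counterpart, Lemma~2.
Condition I(b) is written there with $L^+$, which equals $L_U^+$ in a lossless grid.
With losses it has to be read as $L_U^+$, as Section~\ref{sec:pinv} shows.

\section{Analysis of test systems}\label{sec:ex}

We now show that the terms linear in $\kappa$ in Theorem~\ref{thm}.I cannot be replaced by quadratic ones, and that both provisos of part~II are needed.
Consider a chain of machines with $E_j=M_j=T_j=X_j=1$ and
\[
B_{j,j+1}=\eta,\quad G_{j,j+1}=-\eta g_j,\quad \delta_{j+1}-\delta_j=\theta_j ,
\]
where the rows of $B$ and $G$ sum to zero.
The inputs $P^m_j$ and $E^f_j$ are chosen to make this state an equilibrium.
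Write $\partial P^{\rm el}/\partial\delta=\eta\mathcal L$ and let $\eta\downarrow0$.
Then
\[
S=\begin{pmatrix}\eta D^{-1/2}\mathcal LD^{-1/2}&\mathcal O(\eta)\\ \mathcal O(\eta)&1+\mathcal O(\eta)\end{pmatrix},
\]
so that $\kappa=\mathcal O(\eta)$ and
\[
\rho=\eta r+\mathcal O(\eta^2),\qquad r=\min_{0\ne\xi\perp\one}\frac{\xi^\top\mathcal L\xi}{\xi^\top D\xi}.
\]
Of the roots of $p$, $2N$ tend to the negative numbers $-D_j$ and $-1$.
Since $\eta^{-N}p(\eta z)\to\det(z+D^{-1}\mathcal L)$, the other $N$ are $-\eta\alpha+o(\eta)$, where $\alpha$ runs through the eigenvalues of $D^{-1}\mathcal L$.

\subsection{Unequal damping}

Take $N=2$, $D=\diag(1,3)$, any $g_1=g>0$, and $\theta_1=\theta\in(0,\pi/2)$ with $\cot\theta=g/4$.
Then
\[
\mathcal L=\begin{pmatrix}a_-&-a_-\\-a_+&a_+\end{pmatrix},\qquad a_\pm=\cos\theta\pm g\sin\theta .
\]
Here $r=\cos\theta>0$, but the non-zero eigenvalue of $D^{-1}\mathcal L$ is $a_-+a_+/3=-(g/3)\sin\theta$.
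For small $\eta$ the equilibrium is therefore unstable, although $\rho$ is positive and of order $\eta$.
At $\eta=0$ one has $\sigma_2=1$.
Hence $\rho$ cannot replace $\sigma_1$ in Theorem~\ref{thm}.II when the damping constants differ.

\subsection{Two critical modes}

Take $N=3$, $D_j=1$ and $g_j=\cot\theta_j$, with $\theta_j\in(0,\pi/2)$, $2\cos\theta_1=\gamma$ and $2\cos\theta_2=11\gamma$ for any small $\gamma>0$.
Then
\[
\mathcal L=\gamma\begin{pmatrix}0&0&0\\-1&1&0\\0&-11&11\end{pmatrix}
\]
has the eigenvalues $0,\gamma,11\gamma$, so the equilibrium is stable for small $\eta$.
However, $\xi=(-3,2,1)$ gives $r\le-\gamma/14$, so $\sigma_1=\rho$ is negative and of order $\eta$.
At $\eta=0$ one has $\sigma_1=\sigma_2=0$, the case excluded in Theorem~\ref{thm}.II.

\subsection{The pseudoinverse}\label{sec:pinv}

Finally, take two machines with $\eta=1$, $g>0$ and $\theta=\pi/2$, and now let the $X_j$ be small.
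Then $L=\diag(-g,g)$ is invertible, and the $X_j$ can be fixed so that $Y-WL^{-1}W^\top$ is positive definite.
For $\xi=(1,-1)$ one has $\xi^\top L\xi=0$ and $W\xi\ne0$, so $q(\xi,tW\xi)<0$ for some small $t>0$.
Both strict inequalities persist for $\theta$ slightly below $\pi/2$, where $\xi^\top L\xi=4\cos\theta>0$.
Thus I(a) and I(b), the latter with the unrestricted $L^+$, can hold while $\Xi_H$ is indefinite on $\mathcal D_\perp$.

\section{Conclusion}\label{sec:end}

The hermitian criterion of Ref.~\cite{BWR} follows from the eigenvalue equation and the phase symmetry by elementary estimates, which also make its range of validity explicit.
For small losses and arbitrary machine parameters, it can fail only within a margin of first order in the losses.
With angles weighted by the damping constants, a margin of second order always suffices for stability.
It also suffices for instability near any lossless equilibrium at which $\sigma_1$ and $\sigma_2$ do not both vanish.

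\end{document}
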